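# Replacement of the Step Function by an Unscaled Sigmoid Function in Three-Layered Neural Networks with Unchanged Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $F$ be a three-layered network on $\mathbf R^n$, $n\ge2$, with $N$ step units whose weight vectors have length one. Replace the step function by a sigmoid function $h$, keeping every weight and threshold. We ask by what factor the supremum norm on $\mathbf R^n$ can increase. The factor is bounded in $N$ exactly when $h$ is the marginal distribution function of a finite signed spherically symmetric measure, and the best bound is the total variation of that measure. Suppose next that $h$ is continuous and symmetric, and obeys power bounds at zero and at infinity. We determine the exponent, defined as an upper limit, with which the worst factor over all dimensions grows in $N$. It is $1/2-2\theta/\pi$ if $\theta>0$, where $\theta\le\pi/4$ measures the sector to which $h$ extends as a bounded holomorphic function. If $\theta=0$, it is $\max\{1/2,1-\gamma\}$, where $\gamma$ is the Hölder exponent of $h(e^y)$. For unrestricted width, the $n$th root of the factor has upper limit $(\sin2\theta)^{-1/2}$. When ReLU is replaced by GELU in bounded networks with unit weight vectors, the worst factor over all dimensions is $(2/\pi)\log N+O(\log\log N)$.

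**Keywords**—Three-layered neural network, Step function, Unscaled sigmoid function, Spherically symmetric measure, Supremum norm, Hermite expansion.

## 1. INTRODUCTION

Approximation by sigmoid networks is often established by treating step units first and exchanging them for sigmoid units afterwards. The sigmoid function is usually made steep for this purpose; in Barron (1993), the steepness increases with the number of units. Ito (1991) made the exchange without scaling. Let $H$ be the Heaviside function, let the $\omega^{(k)}$ be unit vectors, and put

$$F(x)=a_0+\sum_{k=1}^N a_kH(x\cdot\omega^{(k)}-t_k),\qquad F^h(x)=a_0+\sum_{k=1}^N a_kh(x\cdot\omega^{(k)}-t_k).\tag{1.1}$$

If $h$ is the distribution function of one coordinate under a spherically symmetric probability measure $\sigma$, then $F^h=F*\sigma$. Hence, if $F$ approximates $f$ within $\varepsilon$ on the whole space, $F^h$ approximates $f*\sigma$ within $\varepsilon$. This is the argument of Ito's Corollary 4.2. He remarked that it allows $\sigma$ to be selected after all the weights have been fixed.

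This article asks how far that freedom extends. Let $K_h(n,N)\in[1,\infty]$ be the least constant such that

$$\sup_{\mathbf R^n}|F^h|\le K_h(n,N)\,\sup_{\mathbf R^n}|F|$$

for all parameters in (1.1). An argument $\infty$ denotes the supremum over that argument. Two step networks with $N$ units in total which agree within $\varepsilon$ will agree within $K_h(n,N)\varepsilon$ after the replacement. A dilation of $\mathbf R^n$ shows that $h(t)$ and $h(ct)$, $c>0$, have the same constant. Thus the amplification depends only on the shape of $h$, and steepness cannot reduce it.

In Section 3 we prove that Ito's sigmoid functions are the only ones which never amplify, and that their signed analogues are the only ones with $K_h(n,\infty)<\infty$. The main results are in Section 4. For a continuous symmetric sigmoid function with power bounds at zero and at infinity, we obtain

$$\limsup_{N\to\infty}\frac{\log K_h(\infty,N)}{\log N}=\begin{cases}\dfrac12-\dfrac{2\theta}{\pi},&\theta>0,\\[2mm] \max\left\{\dfrac12,\,1-\gamma\right\},&\theta=0,\end{cases}\tag{1.2}$$

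and

$$\limsup_{n\to\infty}K_h(n,\infty)^{1/n}=(\sin2\theta)^{-1/2}.\tag{1.3}$$

The angle $\theta$ and the Hölder exponent $\gamma$ are defined in Section 2. By (1.2), smoothness beyond the Hölder exponent $1/2$ does not lower the growth exponent until $h$ becomes holomorphic and bounded in a sector. Section 5 gives finer estimates for the ramp function and for the replacement of ReLU by GELU.

The closest earlier result is that of Ito. Dombrowski et al. (2019) exchanged ReLU for softplus with fixed weights, and showed for a single unit that this averages the gradient over input noise. Zhang, Lu, and Zhao (2024) converted ReLU networks to many other activation functions on bounded sets, but changed the weights and the size. Marginals of spherically symmetric probability measures were studied by Schoenberg (1938) and Eaton (1981); see also Golinskii, Malamud, and Oridoroga (2015). Schoenberg's theorem says that only Gaussian scale mixtures occur in every dimension, and (1.3) measures the signed mass needed for other marginals. We know of no earlier study of $K_h(n,N)$.

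Several tools are borrowed. We compare the trace of a matrix of low rank with its Hilbert–Schmidt norm, as in Welch (1974). This comparison is applied to ridge sums, for depth separation, in the preprint arXiv:2612.41251. Hermite expansions of rotational averages of ridge functions are used by Bortolotto, Ganacim, and Oliveira (2026). Our lower bounds sample an integral of Ito's type, following Barron (1992); see Safran, Eldan, and Shamir (2019) for the radial case.

## 2. PRELIMINARIES

Throughout, $n\ge2$, $\mu$ is the uniform probability measure on $\mathbf S^{n-1}$, and $H(0)=1/2$. We denote by $Z$ and $\mathbf Z$ standard Gaussian variables in $\mathbf R$ and $\mathbf R^n$, and by $\Phi$ and $\varphi$ the distribution function and density of $Z$. The supremum norm is $\|\cdot\|$. On $\mathbf R$ we also use

$$\|u\|_*^2=\int |u(y)|^2\,\frac{dy}{1+y^2}.$$

Positive constants $c,C$ may depend on $h$ and on fixed auxiliary exponents. They depend on $n$ only when this is indicated.

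A sigmoid function is a nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$. It is *symmetric* if $h(t)+h(-t)=1$. Without symmetry, the zero network $1-H(x_1)-H(-x_1)$ gives $K_h(n,2)=\infty$. We call $h$ *admissible* if it is continuous and symmetric and, for some $\delta>0$,

$$h(t)-\tfrac12=O(t^\delta)\quad(t\downarrow0),\qquad 1-h(t)=O(t^{-\delta})\quad(t\to\infty).$$

Then $\eta(y)=2h(e^y)-1$ is a continuous distribution function with exponential tails. We attach two numbers to an admissible $h$:

- $\theta$ is the supremum of the $b\in(0,\pi/4]$ for which $h|_{(0,\infty)}$ has a bounded holomorphic extension to $|\arg z|<b$. Equivalently, $\eta$ has such an extension to $|\operatorname{Im}y|<b$. If there is no such $b$, then $\theta=0$.
- $\gamma$ is the supremum of the $s\in[0,1]$ for which $|\eta(y)-\eta(y')|\le C_s|y-y'|^s$ on $\mathbf R$.

For symmetric $h$ we may reverse and merge units, without changing $F$ or $F^h$, until all $t_k\ge0$ and the hyperplanes of the units are distinct. We assume this in all upper bounds. The jump of $F$ across the $k$th hyperplane is then $a_k$, so

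$$|a_k|\le2\|F\|\quad(k\ge1),\qquad K_h(\infty,N)\le2N+1.\tag{2.1}$$

Since replacement commutes with translation, it suffices in upper bounds to estimate $F^h(0)$.

We quote two sampling theorems. Let $\rho_N$ be the empirical measure of $N$ independent samples from a probability measure $\rho$, and let $\mathcal D$ be a class of sets of VC dimension at most $v$, where $v\ge1$. Our classes consist of half-spaces or slabs intersected with a fixed set, so there is no difficulty of measurability.

**THEOREM A** (Vershynin, 2018, Theorem 8.3.23). With an absolute constant $C$,
$$\mathbf E\sup_{D\in\mathcal D}|\rho_N(D)-\rho(D)|\le C\sqrt{v/N}.$$

**THEOREM B** (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1, with Sauer's lemma). Let $N\ge2$ and $L=N^{-1}\log N$. With positive probability,
$$|\rho_N(D)-\rho(D)|\le C_v\big(\sqrt{\rho(D)L}+L\big)\quad\text{for all }D\in\mathcal D.$$

Consider a ridge sum $F(x)=\sum_{k=1}^Nf_k(x\cdot\omega^{(k)})$ with Borel functions $f_k$ of polynomial growth. A constant term is absorbed in $f_1$. Define the *profile* of the sum by

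$$p(t)=\frac12\sum_k\{f_k(t)+f_k(-t)\},\qquad P(y)=p(e^y),$$

and let $P_k$ be the contribution of $f_k$ to $P$. For a step network and an admissible $h$, inspection of each unit gives

$$P(y)=\text{const}+\frac12\sum_{t_k>0}a_kH(y-\log t_k),\qquad F^h(0)=\int P\,d\eta.\tag{2.2}$$

Let $e_\ell$ be the orthonormal Hermite polynomials for $Z$. Introduce the convolution operators

$$A_nu(y)=\int u(y+\log|\omega_1|)\,d\mu(\omega),\qquad T_lu(y)=\mathbf E\,[u(y+\log|Z|)\,e_{2l}(Z)],$$

and put $A_\infty=T_0$. Then

$$A_nP(y)=\int F(e^y\omega)\,d\mu(\omega),\qquad A_\infty P(y)=\mathbf EF(e^y\mathbf Z).\tag{2.3}$$

The *symbol* of a convolution operator is the factor by which it multiplies $e^{i\tau y}$. Let $G_n(\tau)$ be the symbol of $A_n$, and put $w_n=1/|G_n|$. This is an even function.

We need two decompositions in frequency. Fix an even nonnegative $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\tau-j)=1$. Let $\Delta_j$ have symbol $\psi(\tau-j)$. Its kernel is

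$$\chi_j(y)=\frac{e^{ijy}\chi(y)}{2\pi},\qquad \chi(y)=\int\psi(\tau)e^{i\tau y}d\tau,$$

and $|\chi|\le\chi(0)=1$ on $\mathbf R$. Fix also an even real $\zeta\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Let $S_\lambda$ have symbol $\zeta(\tau/\lambda)$, and put $B_\lambda=S_{2\lambda}-S_{\lambda/4}$. The symbol of $B_\lambda$ is supported in $\lambda/4\le|\tau|\le4\lambda$ and equals one on $\lambda/2\le|\tau|\le2\lambda$.

We use Bernstein's inequalities (Boas, 1954): a bounded function $u$ with spectrum in $[-T,T]$ is entire, $|u(y+iv)|\le e^{T|v|}\|u\|$, and $\|u'\|\le T\|u\|$.

The next two lemmas are computations with the gamma function. Their proofs are in the Appendix.

**LEMMA 2.1.**

1. $w_n(\tau)\le w_\infty(\tau)=\sqrt{\cosh(\pi\tau/2)}$.
2. Uniformly in $n<\infty$ and $\tau\ge0$,
$$\log w_n(\tau)=I_n(\tau)+O(\log(2+\tau)),\qquad I_n(\tau)=\frac12\int_0^\tau\arctan\frac ns\,ds.$$
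3. If $u\in L^q$, $q=1$ or $\infty$, has spectrum in $[j-1,j+1]$, then, uniformly in $j$ and $n\le\infty$,
$$c\|u\|_q\le w_n(j)\|A_nu\|_q\le C\|u\|_q.$$
4. For bounded $u$, $n<\infty$ and $\lambda\ge2$, we have $\|B_\lambda u\|\le C_n\lambda^{(n-1)/2}\|A_nu\|$.

**LEMMA 2.2.** If $u$ is bounded, $\lambda\ge2$ and $\lambda^2\le l<2\lambda^2$, then
$$\|B_\lambda u\|_*\le C\lambda\log\lambda\,\|T_lu\|_*.$$

The following inequality is the source of the number $1/2$ in (1.2). It involves neither the dimension nor the size of the coefficients.

**LEMMA 2.3.** For a ridge sum with $N$ terms and every $r>0$,

$$\mathbf E\,p(rZ)^2\le N\,\mathbf E\,F(r\mathbf Z)^2.\tag{2.4}$$

If $\|F\|\le1$, then

$$\|P\|_*\le C\sqrt N,\qquad\|\Delta_jP\|\le C\min\{w_n(j),\sqrt N\}.\tag{2.5}$$

*Proof.* Let $\Pi_{k,l}$ be the orthogonal projection of $(\mathbf R^n)^{\otimes l}$ onto the line through $(\omega^{(k)})^{\otimes l}$. Put

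$$Q_l(y)=\sum_kP_k(y)\Pi_{k,l}.$$

The Hilbert–Schmidt inner product of $\Pi_{j,l}$ and $\Pi_{k,l}$ is $(\omega^{(j)}\cdot\omega^{(k)})^{2l}$. Expand each $f_k(e^y\,\cdot)$ in Hermite polynomials and use

$$\mathbf E\,[e_\ell(\mathbf Z\cdot\omega)e_{\ell'}(\mathbf Z\cdot\omega')]=\delta_{\ell\ell'}(\omega\cdot\omega')^\ell.$$

Discarding the nonnegative contributions of odd degrees, we get

$$\sum_{l\ge0}|T_lQ_l(y)|_{HS}^2\le\mathbf E\,F(e^y\mathbf Z)^2.\tag{2.6}$$

The matrix $T_lQ_l(y)$ has rank at most $N$, so the square of its trace is at most $N|T_lQ_l(y)|_{HS}^2$. This trace is $T_lP(y)$, the coefficient of $e_{2l}$ in the even function $p(e^y\,\cdot)$. Parseval's identity gives (2.4).

The density of $\log|Z|$ is bounded below on $[0,1]$. Hence $\|F\|\le1$ implies $\int_y^{y+1}P^2\le CN$ for every $y$. This gives both bounds containing $\sqrt N$. Finally, by Lemma 2.1(3) and (2.3),
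$$\|\Delta_jP\|\le Cw_n(j)\|\Delta_jA_nP\|\le Cw_n(j).\qquad\square$$

For step networks the rank argument can be localized, because at a high frequency only nearby thresholds matter.

**LEMMA 2.4.** Let $F$ be a step network with $N$ units and $\|F\|\le1$. For $\varepsilon>0$ and an integer $2\le\lambda\le N$,

$$\int\frac{|B_\lambda P(y)|}{1+y^2}\,dy\le C_\varepsilon N^{1/2+\varepsilon}\lambda^{-1/2}.$$

*Proof.* Measure matrices in the Hilbert–Schmidt norm. By (2.6), $\sum_l\|T_lQ_l\|_*^2\le\pi$. Thus $\|T_lQ_l\|_*\le\sqrt\pi/\lambda$ for some $l\in[\lambda^2,2\lambda^2)$. Lemma 2.2, applied to each entry, gives

$$\|B_\lambda Q_l\|_*\le C\log\lambda.$$

Since $B_\lambda$ annihilates constants,

$$B_\lambda Q_l(y)=\frac12\sum_{t_k>0}a_k\,(B_1H)\big(\lambda(y-\log t_k)\big)\,\Pi_{k,l}.$$

Here $B_1H$ is a Schwartz function. Let $N(y)$ be the number of $k$ with $|y-\log t_k|\le N^\varepsilon/\lambda$. These terms form a matrix of rank at most $N(y)$. By (2.1), the absolute values of the other coefficients have sum at most $C_\varepsilon/N$. Taking the trace, we obtain

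$$|B_\lambda P(y)|\le\sqrt{N(y)}\,|B_\lambda Q_l(y)|_{HS}+C_\varepsilon.$$

As $\int N(y)\,dy\le2N^{1+\varepsilon}/\lambda$ and $\lambda\le N$, the Cauchy–Schwarz inequality completes the proof. □

In the other direction, a prescribed profile can be realized on average.

**LEMMA 2.5.** Let $P$ be a real Schwartz function, and put $p(t)=P(\log|t|)$, $p(0)=0$. There is a random step network $F$ on $\mathbf R^n$ with $N$ units and $a_0=0$ such that

$$\mathbf EF^h(0)=\int h(-t)p'(t)\,dt\tag{2.7}$$

for every bounded Borel function $h$, and

$$\mathbf E\sup_{x\in\mathbf R^n,\,u\in\mathbf R}\Big|\sum_ka_kH(x\cdot\omega^{(k)}-t_k+u)-\int p(x\cdot\omega+u)\,d\mu(\omega)\Big|\le C\|P'\|_1\sqrt{n/N}.\tag{2.8}$$

Consequently, if $h$ is admissible,

$$\Big|\int P\,d\eta\Big|\le K_h(n,N)\Big\{\|A_nP\|+C\|P'\|_1\sqrt{n/N}\Big\}.\tag{2.9}$$

*Proof.* We have $p(s)=\int H(s-t)p'(t)\,dt$. Put $V=\|p'\|_1=2\|P'\|_1$; we may assume $V>0$. Choose the $(t_k,\omega^{(k)})$ independently with law $V^{-1}|p'(t)|\,dt\,d\mu(\omega)$, and set $a_k=VN^{-1}\operatorname{sgn}p'(t_k)$. This gives (2.7).

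Separate the two signs, and write $H$ as the average of the indicators of an open and a closed half-line. Four applications of Theorem A with $v=n+2$ give (2.8). For admissible $h$, the right side of (2.7) equals $-\int\eta P'\,dy=\int P\,d\eta$. Taking expectations in $|F^h(0)|\le K_h(n,N)\|F\|$ gives (2.9). □

The last lemma reads $\theta$ from the functions $m_j=\chi_j*d\eta$.

**LEMMA 2.6.** Let $h$ be admissible and $0<b\le\pi/4$.

1. If $\|m_j\|\le Cj^Ce^{-bj}$ for all large $j$, then $\theta\ge b$.
2. If $b<\theta$, then $\|m_j\|_1\le C_be^{-b|j|}$ and $\eta'=\sum_jm_j$.

*Proof.* We have $m_{-j}=\overline{m_j}$, and $\sum m_j=d\eta$ in the sense of distributions. In case 1, Bernstein's inequality makes the series converge uniformly, with a bounded sum, in every strip $|\operatorname{Im}y|\le b'<b$. A primitive of the sum extends $\eta$. It is bounded in the strip because $\eta$ is bounded on $\mathbf R$.

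In case 2, choose $b<b'<\theta$. By Cauchy's estimate, $\eta'$ is bounded for $|\operatorname{Im}y|\le b'$. In that strip $\chi$ decreases rapidly. Moving the contour in $m_j(y)=\int\chi_j(z)\eta'(y-z)\,dz$ to $\operatorname{Im}z=b'\operatorname{sgn}j$ gives $\|m_j\|\le Ce^{-b'|j|}$. The exponential tails of $\eta$ also give $|m_j(y)|\le C_\kappa(1+|y|)^{-\kappa}$ for every $\kappa$, uniformly in $j$. Take the geometric mean of these two bounds with weights $b/b'$ and $1-b/b'$, and choose $\kappa$ large. □

## 3. THE STABLE REPLACEMENTS

We first fix the dimension and allow any number of units. For a finite signed spherically symmetric measure $\sigma$ on $\mathbf R^n$, we extend Ito's notation by writing

$$H_\sigma(t)=\int H(t-x_1)\,d\sigma(x).$$

**THEOREM 3.1.** Let $h$ be a sigmoid function. Then $K_h(n,\infty)<\infty$ if and only if $h=H_\sigma$ for such a measure $\sigma$. In this case $\sigma$ is unique and

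$$K_h(n,\infty)=\|\sigma\|_{TV}.$$

In particular, $K_h(n,\infty)=1$ if and only if $h=H_\sigma$ with a probability measure $\sigma$.

*Proof.* If $h=H_\sigma$, then $\sigma$ has mass one and $F^h=F*\sigma$. Hence $K_h(n,\infty)\le\|\sigma\|_{TV}$. The function $H_\sigma$ determines every one-dimensional marginal of $\sigma$, and so its Fourier transform. This proves uniqueness.

Conversely, suppose $K=K_h(n,\infty)<\infty$. For each $t$, the function

$$v_t(r)=\int H(r\omega_1-t)\,d\mu(\omega)$$

is continuous on $[0,\infty]$, with $v_t(\infty)=1/2$. Given finitely many $b_j,t_j$, choose $M$ independent uniform directions and form

$$F_M(x)=\frac1M\sum_{k=1}^M\sum_jb_jH(x\cdot\omega^{(k)}-t_j).$$

By Theorem A, the expected uniform distance from $F_M$ to $\sum_jb_jv_{t_j}(|x|)$ tends to zero. Moreover, $F_M^h(0)=\sum_jb_jh(-t_j)$. Therefore

$$\Big|\sum_jb_jh(-t_j)\Big|\le K\,\Big\|\sum_jb_jv_{t_j}\Big\|.$$

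The Hahn–Banach and Riesz theorems provide a signed measure $\nu$ on $[0,\infty]$ with $\|\nu\|_{TV}\le K$ and $h(-t)=\int v_t\,d\nu$ for every $t$. Letting $t\to+\infty$ gives $\nu(\{\infty\})=0$. The image $\sigma$ of $\nu\times\mu$ under $(r,\omega)\mapsto r\omega$ satisfies $H_\sigma=h$ and $\|\sigma\|_{TV}\le K$. Finally, a measure of mass one has total variation one exactly when it is nonnegative. □

**COROLLARY 3.2.** For a sigmoid function $h$, we have $K_h(\infty,\infty)<\infty$ if and only if

$$h(t)=\int_{[0,\infty)}\Phi(t/r)\,d\nu(r)\tag{3.1}$$

for a finite signed measure $\nu$, where $\Phi(t/0)=H(t)$. The least total variation of such a measure is $K_h(\infty,\infty)$.

*Proof.* Under (3.1), $F^h(x)=\int\mathbf EF(x+r\mathbf Z)\,d\nu(r)$, so $K_h(\infty,\infty)\le\|\nu\|_{TV}$. Conversely, Theorem 3.1 gives measures $\nu_n$ of total variation at most $K_h(\infty,\infty)$ such that

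$$h(t)=\int\Big\{\int H(t-r\sqrt n\,\omega_1)\,d\mu(\omega)\Big\}d\nu_n(r).$$

The distribution function of $\sqrt n\,\omega_1$ tends uniformly to $\Phi$. Hence the inner integral tends to $\Phi(t/r)$ uniformly on $[0,\infty]$. Take a weak-* limit $\nu$ of a subsequence. Letting $t\to-\infty$ shows that $\nu(\{\infty\})=0$. □

For nonnegative measures, this is the familiar proof of Schoenberg's theorem.

*Remark 3.1.* If $K_h(n,\infty)=\infty$, the conclusion of Ito's Corollary 4.2 has no analogue for any target. Let $f$ be continuous and rapidly decreasing, and let step networks $F_i$ tend uniformly to $f$ (Ito, 1991, Theorem 4.1). Choose step networks $R_i$ with $\|R_i\|\le1/i$ and $\|R_i^h\|\ge i+\|F_i^h\|$. Then $F_i+R_i\to f$ uniformly, while $\|(F_i+R_i)^h\|\to\infty$.

*Example 3.1.* The Gaussian, Cauchy and logistic distributions are Gaussian scale mixtures (Andrews & Mallows, 1974). Hence $\Phi(t)$, $\frac12+\frac1\pi\arctan t$ and $(1+e^{-t})^{-1}$ have $K_h(n,N)=1$ for all $n,N$.

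*Example 3.2.* The ramp function equals $(1+t)/2$ on $[-1,1]$ and is constant on either side. It is $H_\sigma$ for the uniform probability measure on $\mathbf S^2$. Hence its constant is one for $n\le3$. Example 5.1 shows that the constant is unbounded in $N$ for every $n\ge4$.

## 4. GROWTH OF THE AMPLIFICATION

We now determine how fast the constant can grow, first with the width and then with the dimension.

**THEOREM 4.1.** Let $h$ be admissible, and put

$$\alpha=\limsup_{N\to\infty}\frac{\log K_h(\infty,N)}{\log N}.$$

If $\theta>0$, then $\alpha=1/2-2\theta/\pi$. If $\theta=0$, then $\alpha=\max\{1/2,1-\gamma\}$.

*Proof.* By (2.1), $0\le\alpha\le1$. In the first two steps, fix $a>\alpha$, so that $K_h(\infty,N)\le CN^a$.

*Step 1: $\alpha\ge1/2-2\theta/\pi$.* For $y_0\in\mathbf R$ and $j\ge1$, take $P(y)=\chi_j(y_0-y)$. Then $\int P\,d\eta=m_j(y_0)$ and $\|P'\|_1\le Cj$. By Lemma 2.1(3), $\|A_nP\|\le C/w_n(j)$. Applying (2.9) to the real and imaginary parts, we obtain

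$$\|m_j\|\le CK_h(n,N)\Big\{\frac1{w_n(j)}+j\sqrt{\frac nN}\Big\}.\tag{4.1}$$

For $j\ge2$, choose $n=j^2$ and $N=\lceil e^{\pi j/2}\rceil$. Since $I_n(j)\ge\frac j2\arctan j\ge\frac{\pi j}4-\frac12$, Lemma 2.1(2) gives

$$\|m_j\|\le Cj^C\exp\Big\{-\Big(\frac\pi4-\frac{\pi a}2\Big)j\Big\}.$$

If $a<1/2$, Lemma 2.6(1) yields $\theta\ge\pi/4-\pi a/2$. If $a\ge1/2$, this inequality is trivial. Let $a\downarrow\alpha$.

*Step 2: $\alpha\ge1-\gamma$.* Let $n=3$, $y\in\mathbf R$, $0<s\le1/2$ and $M=\lceil1/s\rceil$. Consider

$$F(x)=\frac1M\sum_{k=1}^M\big\{H(x\cdot\omega^{(k)}-e^y)-H(x\cdot\omega^{(k)}-e^{y+s})\big\}.$$

The belt $\{\omega:e^y\le x\cdot\omega\le e^{y+s}\}$ is empty when $|x|<e^y$. Otherwise its measure is at most $(e^s-1)/2\le s$, because $\omega_1$ is uniform on $[-1,1]$. By Theorem B, the directions can be chosen so that $\|F\|\le Cs\log(1/s)$. Hence

$$\eta(y+s)-\eta(y)=2F^h(0)\le Cs^{1-a}\log(1/s),$$

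uniformly in $y$. Thus $\gamma\ge1-a$. Let $a\downarrow\alpha$.

*Step 3: the upper bound when $\theta>0$.* Let $\|F\|\le1$ and $0<b<\theta$. By (2.2), Lemma 2.6(2) and the positions of the spectra,

$$F^h(0)=\sum_i\int Pm_i\,dy=\sum_{|i+j|\le1}\int(\Delta_jP)\,m_i\,dy.$$

Using (2.5), we get

$$K_h(n,N)\le C_b\sum_je^{-b|j|}\min\{w_n(j),\sqrt N\}.\tag{4.2}$$

Now $w_n(j)\le e^{\pi|j|/4}$. Splitting the sum at $|j|=(2/\pi)\log N$ gives $K_h(\infty,N)\le C_bN^{1/2-2b/\pi}$. Let $b\uparrow\theta$.

*Step 4: the upper bound when $\theta=0$.* For $\gamma=0$, use (2.1). Otherwise fix $0<s<\min\{\gamma,1/2\}$, and let $\|F\|\le1$. Put $u_\lambda=(S_\lambda\eta-S_{\lambda/2}\eta)'$, so that $B_\lambda u_\lambda=u_\lambda$. The kernels of $S_1$ and $B_\lambda$ are even. Therefore, for any power of two $\Lambda\ge1$, (2.2) gives

$$F^h(0)=\int S_1P\,d\eta+\sum_{\lambda=2,4,\dots,\Lambda}\int(B_\lambda P)\,u_\lambda\,dy+\int P\,d(\eta-S_\Lambda\eta).\tag{4.3}$$

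The first term is $O(1)$ by (2.5), since $S_1=S_1\sum_{|j|\le2}\Delta_j$.

Choose $N/2<\Lambda\le N$. The Hölder condition gives $\|\eta-S_\lambda\eta\|\le C\lambda^{-s}$. By (2.2), the last term of (4.3) is

$$-\frac12\sum_{t_k>0}a_k(\eta-S_\Lambda\eta)(\log t_k),$$

which is $O(N^{1-s})$ by (2.1).

Bernstein's inequality gives $\|u_\lambda\|\le C\lambda^{1-s}$. The tails of $\eta$ give $|u_\lambda(y)|\le C_\kappa\lambda(1+|y|)^{-\kappa}$ for every $\kappa$. Taking a geometric mean, we have, for $0<\varepsilon<1$,

$$|u_\lambda(y)|\le C_\varepsilon\lambda^{1-s+\varepsilon}(1+y^2)^{-1}.$$

By Lemma 2.4, the absolute value of the middle term of (4.3) is at most

$$C_\varepsilon N^{1/2+\varepsilon}\sum_{\lambda=2,4,\dots,\Lambda}\lambda^{1/2-s+\varepsilon}\le C_\varepsilon N^{1-s+2\varepsilon}.$$

Let $\varepsilon\downarrow0$ and $s\uparrow\min\{\gamma,1/2\}$. Together with Steps 1 and 2, this proves the theorem. □

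*Remark 4.1.* The lower bounds need only modest dimensions. Step 1 uses $n=O(\log^2N)$, and Step 2 uses $n=3$.

The same angle governs the dependence on the dimension.

**THEOREM 4.2.** If $h$ is admissible, then

$$\limsup_{n\to\infty}K_h(n,\infty)^{1/n}=(\sin2\theta)^{-1/2},$$

where the right side is infinite for $\theta=0$.

*Proof.* We have

$$I_n(\tau)=\frac\tau2\arctan\frac n\tau+\frac n4\log\Big(1+\frac{\tau^2}{n^2}\Big).$$

For $0<b<\pi/4$, the concave function $I_n(\tau)-b\tau$ is largest at $\tau=n\cot2b$, and

$$\max_{\tau\ge0}\{I_n(\tau)-b\tau\}=-\frac n2\log\sin2b.\tag{4.4}$$

Suppose $0<b<b'<\theta$. By (4.2) with $b'$, Lemma 2.1(2) and (4.4),

$$K_h(n,\infty)\le C(\sin2b)^{-n/2}\sum_j(2+|j|)^Ce^{-(b'-b)|j|}.$$

The series converges and is independent of $n$. Letting $b\uparrow\theta$ proves the upper bound.

For the lower bound, suppose that the upper limit is less than $(\sin2b)^{-1/2}$ for some $0<b<\pi/4$. For large $j$, take $n=\lceil j\tan2b\rceil$. Then $j=n\cot2b+O(1)$. Since $0\le I_n'\le\pi/4$, (4.4) and Lemma 2.1(2) give

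$$w_n(j)\ge cj^{-C}e^{bj}(\sin2b)^{-n/2}.$$

Letting $N\to\infty$ in (4.1), we find $\|m_j\|\le Cj^Ce^{-bj}$. Thus $\theta\ge b$ by Lemma 2.6(1). It follows that the upper limit is at least $(\sin2b)^{-1/2}$ for every $b\in(\theta,\pi/4)$. This proves the lower bound when $\theta<\pi/4$. For $\theta=\pi/4$ it follows from $K_h\ge1$. □

By Theorem 3.1, this result can also be read without networks. If $h$ is admissible and $\theta>0$, then in each dimension there is a signed spherically symmetric measure $\sigma_n$ with marginal distribution function $h$, and $\limsup\|\sigma_n\|_{TV}^{1/n}=(\sin2\theta)^{-1/2}$.

*Example 4.1.* Let $h'(t)$ be proportional to $\exp(-|t|^q)$, $q\ge2$. The primitive of $\exp(-z^q)$ is bounded in $|\arg z|<b$ for $b<\pi/(2q)$. It is unbounded for $b>\pi/(2q)$, since Cauchy's estimate would otherwise bound $z\exp(-z^q)$ on a ray slightly beyond $\arg z=\pi/(2q)$. Hence $\theta=\pi/(2q)$, and

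$$\alpha=\frac12-\frac1q,\qquad\limsup_{n\to\infty}K_h(n,\infty)^{1/n}=\Big(\sin\frac\pi q\Big)^{-1/2}.$$

*Example 4.2.* Let $h$ be symmetric with $h(t)=1-\frac12(1-t)_+^s$ for $t\ge0$, where $s>0$. Then $\theta=0$ and $\gamma=\min\{s,1\}$, so $\alpha=\max\{1/2,1-s\}$. These two examples realize every exponent in $[0,1)$.

## 5. OTHER EXAMPLES

For particular functions, the lemmas give more than Theorem 4.1. In the first example the dimension is fixed. In the second, ReLU takes the place of the step function.

*Example 5.1.* Let $h$ be the ramp function. Then $K_h(\infty,N)\le\sqrt{3N/2}$. Moreover, for $n\ge4$ and $N\ge2$,

$$c_n\Big(\frac N{\log N}\Big)^{\frac{n-3}{2n-4}}\le K_h(n,N)\le C_nN^{\frac{n-3}{2n-4}}.\tag{5.1}$$

*Proof.* Let $\|F\|\le1$. Since $F^h(0)=\frac12\int_{-1}^1p\,dt$, (2.4) gives

$$F^h(0)^2\le\frac N4\int_{-1}^1\frac{dt}{\varphi(t)}=(1.497\ldots)N.$$

For the upper bound in (5.1), use (4.3), whose first term is $O(1)$. Here $\eta'(y)=e^y\mathbf 1_{\{y<0\}}$ has bounded variation, so $\|u_\lambda\|_1\le C/\lambda$. By Lemma 2.1(4) and (2.3), the middle term is at most $C_n\Lambda^{(n-3)/2}$ in absolute value.

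The Fourier transform of $(\eta-S_\Lambda\eta)'$ is $(1-\zeta(\tau/\Lambda))/(1-i\tau)$. It and its derivative have $L^2$ norms $O(\Lambda^{-1/2})$. By Plancherel's theorem and (2.5), the last term of (4.3) is bounded by $C\|P\|_*\Lambda^{-1/2}\le C\sqrt{N/\Lambda}$. Choose $\Lambda$ of order $N^{1/(n-2)}$.

For the lower bound, let $0<\delta\le1/2$, put $t_i=1+(i-1)\delta$, and define

$$f(s)=\sum_{i=0}^n(-1)^i\binom niH(s-t_i),\qquad F(x)=\frac1M\sum_{k=1}^Mf(x\cdot\omega^{(k)}).$$

Only $i=0$ contributes to $F^h(0)$, so $F^h(0)=\delta/2$.

Put $\Omega(u)=\mu\{\omega_1>u\}$. The density of $\omega_1$ is proportional to $(1-u^2)^{(n-3)/2}$. Hence, for $0\le u<1$,

$$\Omega(u)\le C_n(1-u)^{(n-1)/2},\qquad|\Omega^{(n)}(u)|\le C_n(1-u)^{(n-1)/2-n}.$$

The mean $\int f(x\cdot\omega)\,d\mu$ vanishes for $|x|<1/2$. Otherwise it is an $n$th difference of $\Omega$ at the nodes $t_i/|x|$, whose spacing is at most $2\delta$. If some node is at least $1-\delta$, apply the first bound to each term. If not, apply the second bound to the difference. In both cases the mean is $O_n(\delta^{(n-1)/2})$.

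The function $f$ is a combination, with coefficients bounded in terms of $n$, of the differences $H(s-t_i)-H(s-t_{i+1})$. Each corresponding belt has measure at most $C_n\delta$. With $L=M^{-1}\log M$, Theorem B therefore gives directions for which

$$\|F\|\le C_n\big(\delta^{(n-1)/2}+\sqrt{\delta L}+L\big).$$

For large $M$, take $\delta=L^{1/(n-2)}$. Then $\|F\|\le C_n\delta^{(n-1)/2}$, and so $K_h(n,(n+1)M)\ge c_n\delta^{-(n-3)/2}$. This proves (5.1), the bounded values of $N$ being covered by $K_h\ge1$. □

We leave open whether the logarithm in (5.1) is necessary.

*Example 5.2.* Consider networks

$$F(x)=a_0+\sum_{k=1}^Na_k(x\cdot\omega^{(k)}-t_k)_+$$

which have unit weight vectors and are bounded on $\mathbf R^n$. Replacing $t_+$ by the softplus function $\log(1+e^t)$ never increases the norm, for it is convolution with the probability measure belonging to the logistic function in Example 3.1.

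Replace $t_+$ instead by $g(t)=t\Phi(t)$, the GELU function of Hendrycks and Gimpel (2016). Let $K^*(N)$ be the least constant for which $\|F^g\|\le K^*(N)\|F\|$ in all dimensions. Then

$$K^*(N)=\frac2\pi\log N+O(\log\log N)\qquad(N\to\infty).\tag{5.2}$$

*Proof.* Since $\mathbf E(t+rZ)_+=t\Phi(t/r)+r\varphi(t/r)$, we have

$$g(t)=\big[(1-\partial_r)\mathbf E(t+rZ)_+\big]_{r=1},\qquad g'(t)=\big[(1-\partial_r)\Phi(t/r)\big]_{r=1}.\tag{5.3}$$

Thus $F^g(0)=U(0)-U'(0)$, where $U=A_\infty P$.

Suppose $\|F\|\le1$. Then $\|U\|\le1$. By (2.5) and Lemma 2.1(1), (3),
$$\|\Delta_jU\|\le C\sqrt Ne^{-\pi|j|/4}.$$
Put

$$J=\Big\lceil\frac2\pi\log N+\frac4\pi\log\log N\Big\rceil,\qquad R=\sum_{|j|>J}\Delta_jU.$$

Then $\|R\|\le C/\log N$, and Bernstein's inequality for each term gives $\|R'\|\le C$. The spectrum of $U-R$ lies in $[-J-1,J+1]$. Hence

$$|U'(0)|\le(J+1)(1+C/\log N)+C=J+O(1).$$

This proves the upper bound.

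For the lower bound, let $j\ge2$, $n=j^3$ and $W(y)=-\chi(y)\sin jy$. Put $y_n=\mathbf E\log|\mathbf Z|$ and $X=\log|\mathbf Z|-y_n$. The variance of $X$ is $\frac14\sum_{k\ge0}(n/2+k)^{-2}\le C/n$.

Division by the smooth nonvanishing symbol $G_n$ defines a real Schwartz function $P$ with $A_nP(y)=W(y-y_n)$. Lemma 2.1(3), applied near the frequencies $\pm j$, gives $\|P'\|_1\le Cje^{\pi j/4}$. Since $Z$ has the law of $|\mathbf Z|\omega_1$ with independent factors,

$$U(y):=A_\infty P(y)=\mathbf EW(y+X).$$

We have $\|W\|\le1$, $W'(0)=-j$ and $\|W'''\|\le(j+1)^3$. Taylor's formula and $\mathbf EX=0$ give $U(0)-U'(0)\ge j-C$.

Take the random network of Lemma 2.5 for this $P$, and replace $H(s)$ by

$$\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon H(s+u)\,du=\frac{(s+\varepsilon)_+-(s-\varepsilon)_+}{2\varepsilon}.$$

This produces a bounded ReLU network $F_\varepsilon$ with $2N$ units. By (2.8) and the uniform continuity of $p$,

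$$\limsup_{\varepsilon\downarrow0}\mathbf E\|F_\varepsilon\|\le1+Cj^{5/2}e^{\pi j/4}N^{-1/2}.$$

Also $\int\Phi(-t/r)p'(t)\,dt=U(\log r)$. By (2.7), (5.3) and dominated convergence,

$$\lim_{\varepsilon\downarrow0}\mathbf EF_\varepsilon^g(0)=\int g'(-t)p'(t)\,dt=U(0)-U'(0).$$

Choose the largest $j$ with $j^{7/2}e^{\pi j/4}\le\sqrt N$. Then

$$K^*(2N)\ge\frac{j-C}{1+C/j}\ge\frac2\pi\log N-C\log\log N.$$

Since $K^*$ is nondecreasing, (5.2) follows. □

## 6. SUMMARY

1. We studied the worst amplification of the supremum norm on $\mathbf R^n$, $n\ge2$, when the activation function is exchanged and the unit weight vectors, thresholds and coefficients are kept.
2. Among sigmoid replacements of the step function, exactly those of Ito never amplify. Exactly their signed analogues amplify by a factor bounded in the width (Theorem 3.1).
3. A bound independent of both width and dimension holds exactly for signed Gaussian scale mixtures (Corollary 3.2).
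4. For every admissible sigmoid function, the upper growth exponent in the width, over all dimensions, is determined by $\theta$ and $\gamma$ (Theorem 4.1).
5. For the same functions and unrestricted width, the upper exponential rate in the dimension is $(\sin2\theta)^{-1/2}$ (Theorem 4.2).
6. For the ramp function, the exponent in a fixed dimension $n\ge4$ is $(n-3)/(2n-4)$. For ReLU replaced by GELU, the worst factor over all dimensions is asymptotic to $(2/\pi)\log N$ (Examples 5.1 and 5.2).

## REFERENCES

Andrews, D. F., & Mallows, C. L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, **36**, 99–102.

Barron, A. R. (1992). Neural net approximation. *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems*, 69–72.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, 930–945.

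Boas, R. P. (1954). *Entire Functions*. New York: Academic Press.

Bortolotto, C., Ganacim, F., & Oliveira, R. I. (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

*Depth separation and sharp approximation bounds under product distributions*. Preprint, arXiv:2612.41251.

Dombrowski, A.-K., Alber, M., Anders, C. J., Ackermann, M., Müller, K.-R., & Kessel, P. (2019). Explanations can be manipulated and geometry is to blame. arXiv:1906.07983.

Eaton, M. L. (1981). On the projections of isotropic distributions. *Annals of Statistics*, **9**, 391–400.

Golinskii, L., Malamud, M., & Oridoroga, L. (2015). Radial positive definite functions and Schoenberg matrices with negative eigenvalues. arXiv:1502.07179.

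Hendrycks, D., & Gimpel, K. (2016). Gaussian error linear units (GELUs). arXiv:1606.08415.

Ito, Y. (1991). Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, **4**, 385–394.

Safran, I., Eldan, R., & Shamir, O. (2019). Depth separations in neural networks: What is actually being separated? arXiv:1904.06984.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, **39**, 811–841.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, **20**, 397–399.

Zhang, S., Lu, J., & Zhao, H. (2024). Deep network approximation: Beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, **25**(35), 1–39.

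## APPENDIX

We use two consequences of Plancherel's theorem for a smooth compactly supported symbol $b$.

(i) If the support lies in an interval of length at most eight, the kernel has $L^1$ norm at most $C(\|b\|+\|b'\|)$, by the Cauchy–Schwarz inequality. The $L^1$ norm of a kernel is unchanged when its symbol is dilated or multiplied by $e^{iv\tau}$ with $v$ real.

(ii) The operator has norm at most $C(\|b\|+\|b'\|)$ on $L^2((1+y^2)\,dy)$. By duality, it has the same bound in $\|\cdot\|_*$.

*Proof of Lemma 2.1.* The beta and gamma integrals give

$$G_n(\tau)=\frac{\Gamma(n/2)\,\Gamma((1+i\tau)/2)}{\sqrt\pi\,\Gamma((n+i\tau)/2)},\qquad G_\infty(\tau)=\frac{2^{i\tau/2}\,\Gamma((1+i\tau)/2)}{\sqrt\pi}.$$

Item 1 follows from $G_\infty(\tau)=G_n(\tau)\,\mathbf E|\mathbf Z|^{i\tau}$ and $|\Gamma(\frac12+iv)|^2=\pi/\cosh\pi v$.

Let $\Psi=\Gamma'/\Gamma$. For $a\ge1/2$ and $v\ge0$, comparison of a decreasing series with its integral gives

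$$\operatorname{Im}\Psi(a+iv)=\sum_{k\ge0}\frac v{(a+k)^2+v^2}=\arctan\frac va+O\Big(\frac1{1+v}\Big),$$

uniformly in $a$. Hence, for $\tau>0$,

$$(\log w_n)'(\tau)=\frac12\operatorname{Im}\Big\{\Psi\Big(\frac{1+i\tau}2\Big)-\Psi\Big(\frac{n+i\tau}2\Big)\Big\}=\frac12\arctan\frac n\tau+O\Big(\frac1{1+\tau}\Big).\tag{A.1}$$

Integration proves item 2.

By (A.1) and item 1, the real part of $(\log G_n)'$ is bounded uniformly in $n\le\infty$. So is $(\log G_n)''$, because $|\Psi'(a+iv)|\le\sum_{k\ge0}(k+\frac12)^{-2}$. With $v=\operatorname{Im}(\log G_n)'(j)$, we may therefore write

$$G_n(\tau)=G_n(j)\,e^{iv(\tau-j)}e^{R(\tau)},\qquad|\tau-j|\le2,$$

where $R$ and $R'$ are bounded by an absolute constant. By (i), the symbols $\zeta(\tau-j)G_n(\tau)^{\pm1}$ have kernels of $L^1$ norm at most $Cw_n(j)^{\mp1}$. Item 3 follows from Young's inequality.

For fixed $n$ and $|\tau|\ge1/2$, Stirling's formula gives $w_n(\tau)\le C_n|\tau|^{(n-1)/2}$ and $|G_n'/G_n|\le C_n/|\tau|$. Let $\beta$ be the symbol of $B_1$. Then $\beta(\tau)/G_n(\lambda\tau)$ and its derivative are $O_n(\lambda^{(n-1)/2})$. By (i), the kernel with symbol $\beta(\tau/\lambda)/G_n(\tau)$ has $L^1$ norm at most $C_n\lambda^{(n-1)/2}$. This proves item 4. □

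*Proof of Lemma 2.2.* Since $\mathbf E|Z|^{s+2}=(s+1)\mathbf E|Z|^s$, the quotient

$$\sqrt{(2l)!}\;\mathbf E[|Z|^se_{2l}(Z)]\big/\mathbf E|Z|^s$$

is a monic polynomial of degree $l$ in $s$. By orthogonality, it vanishes at $s=0,2,\dots,2l-2$. Thus the symbol of $T_l$ is

$$M_l(\tau)=\frac{G_\infty(\tau)}{\sqrt{(2l)!}}\prod_{k=0}^{l-1}(i\tau-2k),$$

and

$$|M_l(\tau)|^2=\frac{\tau^2}{\cosh(\pi\tau/2)}\cdot\frac{4^l}{4l^2\binom{2l}l}\prod_{k=1}^{l-1}\Big(1+\frac{\tau^2}{4k^2}\Big).$$

Let $\lambda/4\le|\tau|\le4\lambda$ and $\lambda^2\le l<2\lambda^2$. The product over all $k\ge1$ equals $\sinh(\pi\tau/2)/(\pi\tau/2)$. The omitted factors have product at most $\exp\{\tau^2/(4l-4)\}\le C$. Since $\binom{2l}l\le4^l/\sqrt{\pi l}$, we obtain

$$|M_l(\tau)|^2\ge c|\tau|\,l^{-3/2}\ge c\lambda^{-2}.$$

In the same range,

$$\Big|\frac{M_l'}{M_l}\Big|\le\Big|\frac{G_\infty'}{G_\infty}\Big|+\sum_{k=0}^{l-1}\frac1{|i\tau-2k|}\le C\log\lambda.$$

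Hence $b(\tau)=\beta(\tau/\lambda)/M_l(\tau)$ satisfies $\|b\|+\|b'\|\le C\lambda\log\lambda$. The operator with symbol $b$ sends $T_lu$ to $B_\lambda u$, so (ii) proves the lemma. □
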